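# Quantum Matrix-Vector Algorithms for Approximate SVD: Exponential Savings for Values, None for Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Musco and Musco showed that randomized Block Krylov Iteration finds $k$ approximate singular vectors of any matrix, with their singular values, from $O(k\log n/\sqrt\epsilon)$ matrix-vector products. We determine what changes when products can be evaluated in quantum superposition.

For singular values, the number of products drops exponentially. We compute *all* singular values of $A$, each to within $\epsilon\|A\|_2$, from $\log(n)/\epsilon$ products, up to factors polynomial in $\log\log n$ and $\log(1/\epsilon)$. No gaps are assumed, and the bound is optimal up to those factors. Classical algorithms need $\Omega(n)$ products even for constant $\epsilon$. For an explicit sparse matrix and fixed $\epsilon$, the algorithm is a circuit of nearly linear size that uses no quantum RAM.

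For singular vectors, there is no saving. When $n\ge(k/\epsilon)^3$, every quantum algorithm needs $\Omega(k\log n/\sqrt\epsilon)$ products, so Block Krylov Iteration remains optimal. The quantum lower bounds follow from an exact identity that turns any $T$-query algorithm into a univariate polynomial of degree at most $4T$.

## 1 Introduction

Let $A\in\mathbb R^{n\times d}$, $n\ge d$, have singular values $\sigma_1\ge\dots\ge\sigma_d$. For large $A$, an approximate singular value decomposition (SVD) is computed from products $Ax$ and $A^Ty$, and their number is the main cost. Often products are the only access available, as for a Hessian or the solution operator of a differential equation.

An SVD consists of vectors and values. For the vectors, we want a matrix $Z$ with orthonormal columns $z_1,\dots,z_k$ that meets one of two guarantees from [1]:

$$\text{Spectral Norm Error:}\qquad \|A-ZZ^TA\|_2\le(1+\epsilon)\sigma_{k+1},\tag{1}$$

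$$\text{Per Vector Error:}\qquad |\sigma_i^2-z_i^TAA^Tz_i|\le\epsilon\sigma_{k+1}^2\quad\text{for all }i\le k.\tag{2}$$

For the values, we scale so that $\|A\|_2\le1$ and ask for numbers $\mu_1,\dots,\mu_d$ with

$$\text{Per Value Error:}\qquad |\sigma_i-\mu_i|\le\epsilon\quad\text{for all }i\le d.\tag{3}$$

Block Krylov Iteration achieves (1) and (2) with $O(k\log n/\sqrt\epsilon)$ products, whatever the singular value gaps [1]. It obtains each value by finding a vector, so its cost grows linearly with the number of values requested.

Any circuit that computes $Ax$ can be made reversible and run on a superposition of vectors $x$. We ask which of these costs survive when it is.

### 1.1 Prior Work

Simchowitz, El Alaoui and Recht [2] proved that block Krylov methods are optimal among classical algorithms for PCA in high dimension. Bakshi and Narayanan [3] did the same for (1) with $k=1$, using a reduction of Chewi et al. [4]. Further lower bounds for low-rank approximation and linear systems appear in [5, 6, 7]. Classical arguments condition on the queries made so far, and a quantum algorithm has no such transcript.

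For the values, $O(1/\epsilon)$ classical products give error $\epsilon$ *on average* over $i$ when $n$ is large [8]. That guarantee can misplace about $\epsilon n$ values completely. Such methods rest on stochastic trace estimation [9] and inherit its variance.

Childs, Hung and Li [10] studied quantum matrix-vector queries, mainly over finite fields. There, the trace, determinant and rank all need $\Omega(n)$ queries. Their exponential speedups concern problems such as row parities, and come from simulating products with $A^T$. Quantum lower bounds for smooth convex optimization [11] use hard functions that are not quadratic, so they do not apply to matrix-vector products.

A separate literature estimates spectral sums from block encodings, which store a vector in the amplitudes of $\log n$ qubits [12]. In that model (3) takes $\Omega(n)$ queries, since for diagonal $0/1$ matrices it computes majority [13].

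## 2 Our Results

### 2.1 Faster Algorithm

The matrix $\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ has eigenvalues $\pm\sigma_i$ together with zeros. For (3), it therefore suffices to estimate the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of a symmetric matrix, which we again call $A\in\mathbb R^{n\times n}$.

Algorithm 1 writes a trace into the phase of a quantum state, with no sampling noise. Algorithm 2 uses it to count eigenvalues above many thresholds at once.

> **Algorithm 1: Trace Phase**
>
> **input:** symmetric $A$ with $\|A\|_2\le1$, a function $\phi:[-1,1]\to[-1,1]$, the state $\psi_0(x)=\pi^{-n/4}e^{-\|x\|^2/2}$
>
> **output:** $e^{-i\operatorname{tr}\phi(A)/2}\psi_0$
>
> 1. Multiply by $\exp(-\frac i2x^T\tan(\phi(A)/2)\,x)$.
> 2. Apply the Fourier transform, multiply by $\exp(-\frac i2x^T\sin(\phi(A))\,x)$, and transform back.
> 3. Repeat step 1.

> **Algorithm 2: All Eigenvalues**
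>
> **input:** symmetric $A$ with $\|A\|_2\le1$, error $\epsilon$
>
> **output:** $\mu_1,\dots,\mu_n$
>
> 1. Set $\gamma=\epsilon/2$, $J=\lceil2/\gamma\rceil+1$, and $t_j=1-j\gamma$ for $1\le j\le J$.
> 2. Let $s_j$ be the smoothed step at $t_j$ defined in (4).
> 3. By phase estimation with Algorithm 1, find $\tilde N_j$ within $1/4$ of $\operatorname{tr}s_j(A)$ for all $j$.
> 4. Return $\mu_i=\max\{t_j:\tilde N_j\ge i-1/2\}$.

### 2.2 Stronger Lower Bounds

Krylov upper bounds come from exhibiting a polynomial. Lemma 9 gives a converse: every algorithm yields a polynomial, even if it makes quantum queries of arbitrary precision. The extremal property of Chebyshev polynomials then limits what the algorithm can do.

### 2.3 Main Result

**Theorem 1 (Main Theorem).** *Let $n$ exceed a sufficiently large absolute constant, and let $1/n\le\epsilon\le1/8$.*

*(a) With probability $99/100$, Algorithm 2 achieves (3) using*
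$$O\!\left(\frac{\log n}{\epsilon}\cdot\log\log n\cdot\log^3\frac1\epsilon\right)$$
*quantum queries and $\tilde O(n/\epsilon)$ other gates.*

*(b) Achieving (3) with probability $2/3$ on $n\times n$ matrices requires at least $\log(1+\epsilon n)/(62\epsilon)$ quantum queries, and at least $(n-2)/11$ classical queries.*

*(c) Let $n\ge(k/\epsilon)^3$. For every quantum algorithm making $T\ge1$ queries, there is a symmetric $n\times n$ matrix with $\sigma_1\le2$ and $\sigma_{k+1}=1$ on which its output satisfies (1) or (2) with probability at most*
$$e^{8T\sqrt\epsilon}\,n^{-k/8}.$$
*In particular, success with probability $2/3$ requires $T=\Omega(k\log n/\sqrt\epsilon)$.*

Here $\tilde O$ hides factors polynomial in $\log n$. Part (a) is Theorem 8, part (b) is Theorems 11 and 12, and part (c) is Theorem 10. Section 8 gives similar exponential separations for traces and determinants.

### 2.4 Comparison to Classical Bounds

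| Task | Classical products | Quantum products |
|---|---|---|
| All singular values, constant $\epsilon$ | $\Theta(n)$ | $O(\log n\log\log n)$ and $\Omega(\log n)$ |
| Trace to within $\lVert A\rVert_2/3$ | $\Theta(n)$ | $O(\log n)$ |
| Determinant to $1\%$, for $I\preceq A\preceq2I$ | $\Theta(n)$ | $O(\log n)$ |
| $k$ singular vectors, $n\ge(k/\epsilon)^3$ | $\Theta(k\log n/\sqrt\epsilon)$ | $\Theta(k\log n/\sqrt\epsilon)$ |

The exponential separation is in the number of products. Each product handles $n$ numbers, so the gain in running time is polynomial. If $A$ is given explicitly, a query compiles to $\tilde O(\operatorname{nnz}(A)+n)$ gates. Part (a) then gives a circuit of size $\tilde O((\operatorname{nnz}(A)+n)/\epsilon)$ that outputs the whole spectrum as classical numbers.

We do not settle the quantum complexity of Frobenius norm approximation, or of (1) and (2) when $n<(k/\epsilon)^3$.

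## 3 Background and Intuition

### 3.1 Traces Without Variance

To locate $\lambda_i$, we need smoothed eigenvalue counts $\operatorname{tr}s(A)$ with error below $1/2$. For Gaussian $x$, the estimator $x^Ts(A)x$ has the right mean, but its standard deviation can be of order $\sqrt n$.

Now regard the Gaussian as a wave function. It is the ground state of $n$ harmonic oscillators, which we may align with the eigenvectors of $A$. Rotating the $i$th oscillator through the angle $\phi(\lambda_i)$ in phase space changes its ground state only by the phase $e^{-i\phi(\lambda_i)/2}$. The product of these phases records the exact trace.

A rotation is a product of three shears. Each shear needs only a quadratic form $x^Tf(A)x$, which single vector Krylov iteration computes without knowing any eigenvector. The three-shear factorization is standard, and is used to fast-forward one oscillator in [14], building on the discretization in [15]. The new step here is to let the angle be a function of an unknown matrix and to measure the resulting phase.

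### 3.2 Moving a Hole Through the Spectrum

For the lower bounds, fix a list of $n+2$ eigenvalues and delete two copies of a value $x$. Give the algorithm a randomly rotated matrix with the remaining spectrum. We show that its acceptance probability is a polynomial of degree at most $4T$ in $x$.

The same holds for the expected squared volume of its output $Z$ projected onto $k$ random directions in the eigenspace of $x$. If that eigenspace has dimension $m$, this quantity is at most $1/\binom mk$. If it is the top $k$-dimensional eigenspace, a successful algorithm makes the quantity at least $\Omega(\epsilon)^k$. The polynomial must therefore grow by $n^{\Omega(k)}$ over a distance $O(\epsilon)$, which forces degree $\Omega(k\log n/\sqrt\epsilon)$.

## 4 Preliminaries

### 4.1 Quantum Matrix-Vector Queries

Our algorithms use the standard oracle $|x,y\rangle\mapsto|x,y\oplus a(x)\rangle$, where $a(x)$ is a fixed-point approximation to $Ax$. Inverse polynomial accuracy suffices, so coordinates have logarithmically many bits.

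Our lower bounds allow a stronger oracle. A query to a symmetric matrix $A$ is any unitary
$$\sum_{v\in X}|v\rangle\langle v|\otimes U(v,Ax)\Big|_{x=v},$$
where $X\subset\mathbb R^n$ is finite and $U$ is a measurable function into the unitaries of a finite-dimensional workspace. Thus the operation controlled on $v$ may depend arbitrarily on the exact product $Av$. The algorithm chooses $X$ and $U$, and there is no bound on the size of $X$ or of the workspace.

Between queries the algorithm applies unitaries independent of $A$, and a final measurement determines its output. Intermediate measurements and random choices can be deferred as usual.

We use phase estimation in the following form [16, Theorem 11]. Measuring $B^{-1/2}\sum_{a=0}^{B-1}e^{2\pi ia\omega}|a\rangle$ in the Fourier basis gives $\omega$ modulo $1$ to within $1/B$, with probability at least $8/\pi^2$.

### 4.2 Chebyshev Polynomials

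Let $\mathcal T_s$ be the Chebyshev polynomial of degree $s$. For $0<w\le1$, let $E_w$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $1+w$. Its points satisfy $|\operatorname{Im}z|\le w$ and $|\operatorname{Re}z|\le1+w^2/2$.

**Lemma 2.**

1. *If $f$ is analytic and $|f|\le M$ on $E_w$, its degree $D$ Chebyshev interpolant has error at most $4M(1+w)^{-D}/w$ on $[-1,1]$.*
2. *If $\deg p\le s$ and $|p|\le1$ at the Chebyshev points $\cos(j\pi/s)$, $0\le j\le s$, then for real $|y|\ge1$,*
$$|p(y)|\le|\mathcal T_s(y)|\le\big(|y|+\sqrt{y^2-1}\big)^s.$$

Part 1 is [17, Theorem 8.2]. Part 2 follows from Lagrange interpolation, because the basis polynomials alternate in sign at $y$, as do the values of $\mathcal T_s$ at the nodes.

We also need a smoothed step. It uses the double exponential substitution familiar from quadrature [18].

**Lemma 3 (Smoothed Step).** *The function $\theta(z)=1/(1+e^{-\sinh z})$ is analytic on $|\operatorname{Im}z|\le1/2$, where it satisfies*
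$$\big|\theta(z)-\mathbf 1[\operatorname{Re}z\ge0]\big|\le2e^{-|\sinh\operatorname{Re}z|/2}.$$

### 4.3 Gaussian States on a Grid

Let $(F\psi)(y)=(2\pi)^{-n/2}\int e^{-ix^Ty}\psi(x)\,dx$. For a power of two $N\ge4$, set $\Delta=\sqrt{2\pi/N}$ and $\mathcal B=\{-N/2,\dots,N/2-1\}^n$. Let $F_N$ be the unitary discrete Fourier transform modulo $N$ on $\mathbb C^{\mathcal B}$. Define the sampled state
$$(S\psi)(u)=\Delta^{n/2}\sum_{l\in\mathbb Z^n}\psi(\Delta(u+Nl)),\qquad u\in\mathcal B.$$

**Lemma 4 (Discretization).** *For every Schwartz function $\psi$, $F_NS\psi=SF\psi$. Suppose also that $\xi:=ne^{-N/4}\le1$ and that $|\psi|^2$ is the density of $\mathcal N(0,\Sigma)$ with $I/2\preceq\Sigma\preceq I$. Then $\|S\psi\|=1+O(\xi)$, and every function $c$ of modulus one satisfies*
$$\|S(c\psi)-c\cdot S\psi\|=O(\xi).$$
*Here $c$ acts on $\mathbb C^{\mathcal B}$ through its values $c(\Delta u)$.*

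Lemmas 3 and 4 are proved in Appendix A.

## 5 Implementation and Runtimes

### 5.1 Trace Phase

**Lemma 5.** *Algorithm 1 maps $\psi_0$ exactly to $e^{-i\operatorname{tr}\phi(A)/2}\psi_0$. For every intermediate state $\psi$, $|\psi|^2$ is a centered Gaussian density with covariance between $I/2$ and $I$.*

*Proof.* The state $\psi_0$ is rotation invariant and $F$ commutes with rotations, so we may take $A$ diagonal. Every step then acts separately on each coordinate.

Consider a coordinate with eigenvalue $\lambda$. Put $t=\tan(\phi(\lambda)/2)$, so that $|t|\le1$ and $\sin\phi(\lambda)=2t/(1+t^2)$. Write $g_a(x)=e^{-ax^2/2}$. For $\operatorname{Re}a>0$ we have $Fg_a=F^{-1}g_a=a^{-1/2}g_{1/a}$, with the principal square root. Also,
$$\frac1{1+it}+\frac{2it}{1+t^2}=\frac1{1-it}.$$
The five operations therefore act as
$$g_1\mapsto g_{1+it}\mapsto\frac{g_{1/(1+it)}}{\sqrt{1+it}}\mapsto\frac{g_{1/(1-it)}}{\sqrt{1+it}}\mapsto\frac{\sqrt{1-it}}{\sqrt{1+it}}\,g_{1-it}\mapsto\frac{\sqrt{1-it}}{\sqrt{1+it}}\,g_1.$$
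The final factor is $e^{-i\arctan t}=e^{-i\phi(\lambda)/2}$. The variances along the way are $1/2$ and $(1+t^2)/2$. Taking the product over coordinates proves both claims. ∎

**Lemma 6 (Trace Phase Runtime).** *Let $\phi$ be analytic with $|\phi|\le1$ on $E_w$, and real on $[-1,1]$. Let $0<\delta<1/2$. There is a product state $g$, depending only on $n$ and $\delta$, and a circuit that maps $g$ to within $\delta$ of $e^{-i\operatorname{tr}\phi(A)/2}g$. The circuit makes $6D$ queries, where*
$$D=O\!\left(\frac1w\log\frac n{w\delta}\right).$$

*Proof.* Take $N=\Theta(\log(n/\delta))$ and $g=S\psi_0/\|S\psi_0\|$. This is a product of $n$ states of dimension $N$. Run Algorithm 1 on the grid, with $F_N$ in place of $F$. By Lemmas 4 and 5, the Fourier transforms add no error and the three multiplications add $O(ne^{-N/4})\le\delta/2$.

It remains to implement multiplication by $\exp(-\frac i2x^Tf(A)x)$ for $f=\tan(\phi/2)$ and $f=\sin\phi$. Both functions are analytic and bounded by $2$ on $E_w$. Grid points satisfy $\|x\|^2\le\pi nN/2$. By Lemma 2, replacing $f$ with its degree $D$ interpolant changes each phase by at most $\delta/12$.

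Compute $\mathcal T_0(A)x,\dots,\mathcal T_D(A)x$ reversibly by the three-term recurrence. Form the quadratic form, apply the phase, and uncompute. This takes $2D$ queries.

An error made in one step of the recurrence is later multiplied by a Chebyshev polynomial of the second kind in $A$, of norm at most $D$. Errors of size $\delta'$ per step thus add up to at most $D^2\delta'$. So $O(\log(nD/\delta))$ bits give each phase to within another $\delta/12$.

Uncomputation is exact. Each implemented multiplication is therefore a diagonal unitary within $\delta/6$ of the intended one, and the total error is at most $\delta$. ∎

### 5.2 Many Traces at Once

We read many phases from one state, as in Jordan's gradient algorithm [19].

**Theorem 7 (Simultaneous Trace Estimation).** *Let $h_1,\dots,h_J$ be analytic on $E_w$ and real on $[-1,1]$, with $\sum_j|h_j|\le1$ on $E_w$. For $0<\eta\le1/2$, all the traces $\operatorname{tr}h_j(A)$ can be estimated to within $\eta$, with probability $99/100$, using*
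$$O\!\left(\frac{\log(2J)}{\eta w}\log\frac n{\eta w}\right)$$
*queries.*

*Proof.* Let $B$ be a power of two in $[4n/\eta,8n/\eta)$, and let $R=\lceil8\pi/\eta\rceil$. For $a\in\{0,\dots,B-1\}^J$ define
$$\phi_a=-\frac{\pi}{nR}\sum_ja_jh_j.$$
On $E_w$ we have $|\phi_a|\le\pi B/(nR)\le1$.

Prepare $g$ and the uniform superposition over $a$. Controlled on $a$, apply the circuit of Lemma 6 for $\phi_a$ a total of $R$ times, with $\delta=1/(100R)$. Only the interpolation coefficients depend on $a$, so the control costs no extra queries. The result is within $1/100$ of
$$g\otimes\bigotimes_{j=1}^J\left(\frac1{\sqrt B}\sum_{a_j}\exp\!\Big(2\pi i\,a_j\frac{\operatorname{tr}h_j(A)}{4n}\Big)|a_j\rangle\right).$$

Each frequency $\operatorname{tr}h_j(A)/(4n)$ lies in $[-1/4,1/4]$. Measuring register $j$ in the Fourier basis gives its trace to within $4n/B\le\eta$, with probability at least $8/\pi^2-1/50>3/4$. Repeat $O(\log(2J))$ times, take medians, and apply a union bound over $j$. ∎

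To count gates, hardwire the values of the $h_j$ at the $D+1$ interpolation nodes. The coefficients for a given $a$ then take $O(JD+D^2)$ operations on numbers of logarithmic length, and the recurrence takes $O(nD)$. State preparation and Fourier transforms cost $n+J$ times logarithmic factors. Up to logarithmic factors, the total is $(n+J+D)D/\eta$ gates.

## 6 Error Bounds

**Theorem 8 (Per Value Guarantee).** *For $1/n\le\epsilon\le1/8$, with probability $99/100$, Algorithm 2 returns $\mu_i$ with $|\mu_i-\lambda_i|\le\epsilon$ for all $i$. Its cost is as stated in Theorem 1(a).*

*Proof.* Define $\Gamma$ by $\sinh\Gamma=2\log(16n)$, so $1\le\Gamma=O(\log\log n)$. Set $w=\gamma/(2\Gamma)$ and
$$s_0=0,\qquad s_j(z)=\theta\big(\Gamma(z-t_j)/\gamma\big)\quad(1\le j\le J).\tag{4}$$
By Lemma 3, these functions are analytic on $E_w$.

**Estimating the counts.** Fix $z\in E_w$. Let $\chi_0=0$ and $\chi_j=\mathbf 1[\operatorname{Re}z\ge t_j]$, which is nondecreasing in $j$. Lemma 3 gives $|s_j(z)-\chi_j|\le2e^{-|\operatorname{Re}z-t_j|/(2\gamma)}$. The thresholds are $\gamma$ apart, so
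$$\sum_{j=1}^J|s_j(z)-s_{j-1}(z)|\le1+\frac8{1-e^{-1/2}}\le22.\tag{5}$$

To keep errors from accumulating over $J$ differences, we use the usual dyadic decomposition of prefix sums [20]. Let $j^-$ be $j$ with its lowest nonzero binary digit cleared, and let $\ell=\lfloor\log_2J\rfloor+1$. Put
$$h_j=\frac{s_j-s_{j^-}}{22\ell}.$$
The intervals $(j^-,j]$ have at most $\ell$ different lengths, and those of equal length are disjoint. So (5) gives $\sum_j|h_j|\le1$ on $E_w$.

Apply Theorem 7 with $\eta=1/(88\ell^2)$. Each $s_j$ is $22\ell$ times a sum of at most $\ell$ of the functions $h_i$. We therefore obtain estimates with $|\tilde N_j-\operatorname{tr}s_j(A)|\le1/4$ for every $j$.

The number of queries is $O(\ell^3\Gamma\epsilon^{-1}\log n)$, as claimed. Since $J,D=\tilde O(1/\epsilon)$ and $\epsilon\ge1/n$, the number of other gates is $\tilde O(n/\epsilon)$.

**From counts to eigenvalues.** For real $\lambda$ we have $0\le s_j(\lambda)\le1$. If $|\lambda-t_j|\ge\gamma$, the choice of $\Gamma$ puts $s_j(\lambda)$ within $1/(8n)$ of $\mathbf 1[\lambda\ge t_j]$. Hence:

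- If $t_j\le\lambda_i-\gamma$, then $\operatorname{tr}s_j(A)\ge i-1/8$, so $\tilde N_j>i-1/2$.
- If $t_j\ge\lambda_i+\gamma$, then $\operatorname{tr}s_j(A)\le i-7/8$, so $\tilde N_j<i-1/2$.

Some threshold lies in $(\lambda_i-2\gamma,\lambda_i-\gamma]$. It follows that $\lambda_i-2\gamma<\mu_i<\lambda_i+\gamma$, and $2\gamma=\epsilon$. ∎

## 7 Lower Bounds

### 7.1 Main Polynomial Lemma

Fix distinct reals $x_0,\dots,x_b$ and integers $m_0,\dots,m_b\ge k\ge0$ with
$$\sum_{i=0}^b(m_i+2)=n+2.\tag{6}$$
Let $\Lambda_j$ be the $n\times n$ diagonal matrix in which $x_j$ appears $m_j$ times and every other $x_i$ appears $m_i+2$ times. Let $\mathcal D_j$ be the law of $A=O^T\Lambda_jO$ for a uniformly random orthogonal $O$. Write $P_j$ for the projection onto the eigenspace of $A$ for $x_j$.

**Lemma 9 (Main Polynomial Lemma).** *Suppose a quantum algorithm makes $T$ queries and outputs a bit $\beta$ and a matrix $Z\in\mathbb R^{n\times k}$ with orthonormal columns. Then there is a real polynomial $p$ of degree at most $4T$ such that, for every $j$,*
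$$\mathbb E_{A\sim\mathcal D_j}\big[\beta\det(Z^TP_jZ)\big]=\binom{m_j}{k}\,p(x_j).$$
*For $k=0$ the determinant is $1$, so $p(x_j)$ is the acceptance probability.*

Step 1 below is the opening step of the polynomial method of Beals et al. [13]. A determinant also measures rank $k$ progress in [2].

*Proof.* **Step 1: Reduction to fixed queries.** Expand each query as a sum over $v\in X$. The final state becomes a finite sum over sequences $(v_1,\dots,v_T)$, and each term depends on $A$ only through $Av_1,\dots,Av_T$.

The probability of any outcome is therefore a finite sum of bounded measurable functions, each depending on the products of $A$ with at most $2T$ fixed vectors. Taking real parts, we may assume these functions are real. An outcome determines $\beta$ and $Z$.

By linearity, it suffices to prove the conclusion for
$$a_j=\mathbb E_{\mathcal D_j}\big[f(AW)\det(Z^TP_jZ)\big].$$
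Here $f$ is bounded and $W=[Z,W']$ is a fixed matrix with orthonormal columns, where $W'$ has $r\le2T$ columns.

**Step 2: Reduction to Gaussian moments.** Let $Q$ be orthogonal with $QW=W$. Replacing $A$ by $QAQ^T$ preserves both $\mathcal D_j$ and the determinant, and changes $AW$ to $QAW$. So we may average $f$ over all such $Q$.

Up to such a $Q$, a matrix $Y$ is determined by $W^TY$ and $Y^TY$. The averaged function thus has the form $\bar f(W^TAW,W^TA^2W)$, with $\bar f$ bounded and independent of $j$.

Let $G\in\mathbb R^{n\times(k+r)}$ be standard Gaussian, with first $k$ columns $G_1$. Write $G^TG=L^TL$, where $L$ is upper triangular with positive diagonal. Then $OW$ has the law of $GL^{-1}$. Define
$$M=(M_0,M_1,M_2),\qquad M_c=G^T\Lambda_j^cG.$$
Let $I_j$ be the coordinate projection onto the entries of $\Lambda_j$ equal to $x_j$. Under this identification,
$$W^TA^cW=L^{-T}M_cL^{-1},\qquad \det(Z^TP_jZ)=\frac{\det(G_1^TI_jG_1)}{\det(G_1^TG_1)}.$$

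Both $L$ and $\det(G_1^TG_1)$ are functions of $M_0$. Consequently there is one function $\Phi$, the same for all $j$, such that
$$a_j\Big/\binom{m_j}k=\int\Phi\,d\nu_j,\tag{7}$$
where the finite measure $\nu_j$ is the law of $M$ weighted by $\det(G_1^TI_jG_1)/\binom{m_j}k$. The integral converges absolutely, because $\bar f$ is bounded and the ratio of determinants is at most $1$.

**Step 3: The Fourier transform of $\nu_j$.** For real symmetric $Y_0,Y_1,Y_2$ of order $k+r$, put
$$Y(x)=Y_0+xY_1+x^2Y_2,\qquad K(x)=I-2iY(x).$$
For a standard Gaussian vector $u$,
$$\mathbb E\,e^{iu^TY(x)u}=\det K(x)^{-1/2},\qquad \mathbb E\,uu^Te^{iu^TY(x)u}=K(x)^{-1}\det K(x)^{-1/2}.$$
The square root is the product of the principal roots of the eigenvalues.

By Cauchy–Binet, $\det(G_1^TI_jG_1)$ is a sum of $\binom{m_j}k$ squared minors, each formed from $k$ rows that belong to $x_j$. Expand a squared minor over pairs of permutations and use the independence of the rows. This gives
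$$\int e^{i\sum_c\operatorname{tr}(Y_cM_c)}d\nu_j=k!\,\det\!\big([K(x_j)^{-1}]_{11}\big)\,\det K(x_j)^{-m_j/2}\prod_{l\ne j}\det K(x_l)^{-(m_l+2)/2},$$
where the subscript $11$ denotes the leading $k\times k$ block.

Jacobi's identity says that $\det([K^{-1}]_{11})=\det K_{22}/\det K$, where $K_{22}$ is the trailing $r\times r$ block. The extra factor $1/\det K(x_j)$ restores the two deleted copies of $x_j$, and the transform becomes
$$k!\,\det K_{22}(x_j)\prod_{l=0}^b\det K(x_l)^{-(m_l+2)/2}.\tag{8}$$
The product does not depend on $j$. The factor $\det K_{22}(x)$ is a polynomial in $x$ of degree at most $2r\le4T$.

**Step 4: Duality.** Suppose real numbers $c_j$ satisfy $\sum_jc_jq(x_j)=0$ for every polynomial $q$ of degree at most $4T$. By (8), the signed measure $\sum_jc_j\nu_j$ has zero Fourier transform, so it is zero. By (7),
$$\sum_jc_j\,a_j\Big/\binom{m_j}k=0.$$
This holds for every such $(c_j)$. The numbers $a_j/\binom{m_j}k$ are therefore the values at the $x_j$ of a polynomial of degree at most $4T$. ∎

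### 7.2 Lower Bound for Singular Vectors

**Theorem 10 (Block Krylov Iteration Is Optimal).** *Theorem 1(c) holds.*

*Proof.* We may assume $T\le k\log n/\sqrt\epsilon$, since otherwise the stated bound exceeds $1$.

Let $x_0=1+2\epsilon$ and $m_0=k$. Let $x_1,\dots,x_{4T+1}$ be the Chebyshev points of degree $4T$. Choose their $m_j$ as equal as (6) allows, and let $m$ be the smallest. We have $k\le n^{1/3}$ and $T\le n^{1/3}\log n$, so for large $n$,
$$m\ge\frac n{10T},\qquad \frac{\epsilon m}{32k}\ge\frac{\epsilon^{3/2}n}{320k^2\log n}\ge\frac{n^{1/3}}{320\log n}\ge n^{1/4}.\tag{9}$$

Under $\mathcal D_0$, the top $k$ singular values equal $x_0$ and $\sigma_{k+1}=1$. Let $k'=\lceil k/2\rceil$. Either guarantee forces $Z^TP_0Z$ to have at least $k'$ eigenvalues of size at least $\epsilon/2$:

- Under (1), each unit vector $u$ in the range of $P_0$ has $x_0^2(1-\|Z^Tu\|^2)\le(1+\epsilon)^2$. So $\|Z^Tu\|^2\ge\epsilon/2$, and all $k$ eigenvalues are at least $\epsilon/2$.
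- Under (2), each column has $(x_0^2-1)(1-\|P_0z_i\|^2)\le\epsilon$. So $\operatorname{tr}(Z^TP_0Z)\ge3k/4$. The eigenvalues lie in $[0,1]$, so at least $k'$ of them are at least $1/2$.

Let $\alpha$ be the success probability under $\mathcal D_0$. Modify the algorithm to output a uniformly random set $Z'$ of $k'$ columns of $Z$. The principal minors of order $k'$ sum to the $k'$th elementary symmetric function of the eigenvalues, so
$$\mathbb E_{\mathcal D_0}\det(Z'^TP_0Z')\ge\alpha(\epsilon/2)^{k'}\Big/\binom k{k'}.$$

Apply Lemma 9 with rank $k'$ and $\beta=1$. Since $\binom k{k'}^2\le16^{k'}$, we get $p(x_0)\ge\alpha(\epsilon/32)^{k'}$. At the other nodes the determinant lies in $[0,1]$, so
$$0\le p(x_j)\le\binom m{k'}^{-1}\le(k/m)^{k'}.$$
Lemma 2 and the inequality $\operatorname{arccosh}(1+2\epsilon)\le2\sqrt\epsilon$ give $p(x_0)\le e^{8T\sqrt\epsilon}(k/m)^{k'}$. With (9),
$$\alpha\le e^{8T\sqrt\epsilon}\left(\frac{32k}{\epsilon m}\right)^{k'}\le e^{8T\sqrt\epsilon}n^{-k/8}.$$
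Some matrix in the support of $\mathcal D_0$ has success probability at most $\alpha$. ∎

### 7.3 Lower Bounds for Singular Values

**Theorem 11 (Quantum Lower Bound).** *For $0<\epsilon\le1/8$, achieving (3) with probability $2/3$ requires $T\ge\log(1+\epsilon n)/(62\epsilon)$ quantum queries.*

*Proof.* At least one query is needed. Let $x_0=0$ and $m_0=0$. Put $b=4T+2$, and let $x_1,\dots,x_b$ be the numbers $\pm\sqrt y$, where $y$ runs over the Chebyshev points of degree $2T$ rescaled to $[9\epsilon^2,1]$.

Set $H=\lfloor n/(2b)\rfloor$. We show that $H\le3e^{14\epsilon T}$, and may assume $H\ge1$.

Draw $m_1,\dots,m_{b-1}$ independently and uniformly from $\{0,2,\dots,2H-2\}$. Let (6) determine $m_b$, which is nonnegative. Accept when some output satisfies $|\mu_i|\le\epsilon$. Apply Lemma 9 with $k=0$, and let $p$ be the average of the resulting polynomials over the multiplicities.

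Under $\mathcal D_0$ all singular values are at least $3\epsilon$, while under $\mathcal D_b$ two of them vanish. Hence $p(0)\le1/3$ and $p(x_b)\ge2/3$.

For $1\le j<b$, compare the averaged laws $\mathcal D_j$ and $\mathcal D_b$. In both, the spectrum is determined by the multiplicities of $x_1,\dots,x_{b-1}$. The only difference is that one uniform multiplicity is shifted by $2$. The total variation distance is $1/H$, so $|p(x_j)-p(x_b)|\le1/H$.

Write the even part of $p(x)-p(x_b)$ as $q(x^2)$, with $\deg q\le2T$. Then $|q(0)|\ge1/3$, and $|q|\le1/H$ at the rescaled Chebyshev points. Lemma 2 yields
$$\frac13\le\frac1H\left(\frac{1+3\epsilon}{1-3\epsilon}\right)^{2T}\le\frac{e^{14\epsilon T}}H.$$

It follows that $n<(8T+4)(H+1)\le48Te^{14\epsilon T}$. Therefore
$$\epsilon n\le48\epsilon T\,e^{14\epsilon T}\le e^{62\epsilon T}-1.\qquad∎$$

**Theorem 12 (Classical Lower Bound).** *For $\epsilon<1/2$, a classical randomized algorithm that achieves (3) with probability $2/3$ makes at least $(n-2)/11$ queries. This holds even in exact arithmetic and for orthogonal projections $A$.*

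*Proof.* By appending a zero row and column when $n$ is even, it suffices to prove $T\ge2j/11$ for $n=2j+1$. Let $A$ be a uniformly random projection of rank $\rho\in\{j,j+1\}$. An estimate of $\sigma_{j+1}$ reveals $\rho$. Fix the algorithm's random choices and assume $T<j$.

The span $V_t$ of the first $t$ queries and answers is invariant under $A$, and $A$ is known on it. So we may take each new query $v$ to be a unit vector orthogonal to $V_t$.

Inductively, $\dim V_t=2t$, and given the transcript, $A$ restricted to $V_t^\perp$ is a uniformly random projection of rank $\rho-t$. The answer is then
$$Av=\tau v+\sqrt{\tau(1-\tau)}\,v',\qquad \tau\sim\operatorname{Beta}\!\Big(\frac{\rho-t}2,\frac{n-\rho-t}2\Big),$$
where $v'$ is an independent uniform unit vector orthogonal to $V_t$ and $v$. The plane spanned by $v$ and $v'$ is invariant and $A$ has rank one on it. Rotation invariance on its complement continues the induction.

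Only the law of $\tau$ depends on $\rho$. With $a=(j-t)/2$, the two laws are $\operatorname{Beta}(a+\frac12,a)$ and $\operatorname{Beta}(a,a+\frac12)$. Their log likelihood ratio is $\frac12\log\frac\tau{1-\tau}$. Writing $\Psi$ for the digamma function, their Kullback–Leibler divergence is
$$\tfrac12\big(\Psi(a+\tfrac12)-\Psi(a)\big)\le\tfrac12\big(\Psi(a+1)-\Psi(a)\big)=\frac1{j-t}.$$

The two transcripts thus have divergence at most $T/(j-T)$. Success requires total variation distance at least $1/3$, and so divergence at least $2/9$ by Pinsker's inequality. This gives $T\ge2j/11$. ∎

## 8 Improved Bounds for Traces and Determinants

When only one smooth spectral sum is wanted, Theorem 7 applies directly.

**Theorem 13.** *Let $0<\eta\le1/3$.*

1. *For symmetric $A$ with $\|A\|_2\le1$, estimating $\operatorname{tr}A$ to within $\eta$ takes $O(\eta^{-1}\log(n/\eta))$ quantum queries, and $\Omega(\min\{n,1/\eta\})$ are necessary.*
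2. *For $I\preceq A\preceq\kappa I$ with $\kappa\ge2$, estimating $\log\det A$ to within $\eta$ takes $O(\eta^{-1}\sqrt\kappa\,\log\kappa\,\log(n\kappa/\eta))$ quantum queries.*

*Both tasks require $\Omega(n)$ classical queries.*

*Proof.* For the trace, use Theorem 7 with $J=1$, $h_1(z)=z/2$ and $w=1$.

For the determinant, apply Theorem 7 to $(2A-(\kappa+1)I)/(\kappa-1)$ with $w=\kappa^{-1/2}$. On $E_w$, the number $((\kappa-1)z+\kappa+1)/2$ has real part at least $3/4$ and modulus at most $2\kappa$. Its logarithm is therefore analytic and bounded by $O(\log\kappa)$. Divide both this function and $\eta$ by that bound.

For the quantum lower bound, let $b=\lfloor\min\{n/2,1/(2\eta)\}\rfloor$ and $x_j=j/b$, with any multiplicities satisfying (6). Under $\mathcal D_j$ the trace equals a constant minus $2j/b$, so an estimate within $\eta$ identifies $j$. Accept when the identified index is even. The polynomial of Lemma 9 then crosses $1/2$ at least $b$ times, so $4T\ge b$.

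For the classical bounds, let $P$ be the projection in the proof of Theorem 12. An estimate of either $\operatorname{tr}P$ or $\log\det(I+P)$ to within $1/3$ reveals its rank. ∎

## A Appendix

### Smoothed Step

*Proof of Lemma 3.* Write $z=u+iv$ with $|v|\le1/2$, so that $\sinh z=\sinh u\cos v+i\cosh u\sin v$.

If $|\operatorname{Re}\sinh z|\le1$, then $|\sinh u|\le1.14$, $\cosh u\le1.52$, and $|\operatorname{Im}\sinh z|<\pi/2$. In this case $e^{-\sinh z}$ has positive real part, so $|1+e^{-\sinh z}|\ge1$. Otherwise $|e^{-\sinh z}|$ lies outside $[1/e,e]$, so $|1+e^{-\sinh z}|\ge1-1/e$. Thus $\theta$ is analytic and $|\theta|\le2$ on the strip.

We also have $1-\theta(z)=\theta(-z)=e^{-\sinh z}\theta(z)$. For $u\ge0$ this has modulus at most $2e^{-(\sinh u)/2}$, because $\cos v\ge1/2$. That proves the bound on both halves of the strip. ∎

### Gaussian States on a Grid

*Proof of Lemma 4.* Since $\Delta^2=2\pi/N$, Poisson summation gives
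$$(F_NS\psi)(u)=\Big(\frac\Delta N\Big)^{n/2}\sum_{v\in\mathbb Z^n}\psi(\Delta v)e^{-i\Delta^2u^Tv}=\Delta^{n/2}\sum_{l\in\mathbb Z^n}(F\psi)(\Delta(u+Nl)).$$
This is the first claim.

Now let $\rho=|\psi|^2$. We will use the estimate
$$\sum_{l\in\mathbb Z^n\setminus\{0\}}e^{-N\|l\|^2/4}\le(1+4e^{-N/4})^n-1=O(\xi).\tag{10}$$
For every shift $y$, Poisson summation and $\Sigma\succeq I/2$ give
$$\Big|\Delta^n\sum_{v\in\mathbb Z^n}\rho(\Delta v-y)-1\Big|\le\sum_{l\ne0}e^{-\pi N\|l\|^2/2}=O(\xi).\tag{11}$$

Let $\omega_l=\Delta^n\sum_{u\in\mathcal B}\rho(\Delta(u+Nl))$ be the mass of the $l$th translate of the grid, and put $a=N\Delta l/2$. Every point $x=\Delta(u+Nl)$ of this translate satisfies $a^Tx\ge\|a\|^2$. Also $\rho(x)e^{a^Tx}=e^{a^T\Sigma a/2}\rho(x-\Sigma a)$. By (11) and $\Sigma\preceq I$,
$$\omega_l\le O(1)\,e^{-\|a\|^2/2}=O(1)\,e^{-\pi N\|l\|^2/4}.$$
Then (10) gives $\sum_{l\ne0}\sqrt{\omega_l}=O(\xi)$, and (11) with $y=0$ gives $\omega_0=1+O(\xi)$.

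The $l$th term in the definition of $S\psi$ is a vector of norm $\sqrt{\omega_l}$, so $\|S\psi\|=1+O(\xi)$. The terms with $l=0$ in $S(c\psi)$ and $c\cdot S\psi$ agree. The remaining terms differ in norm by at most $2\sum_{l\ne0}\sqrt{\omega_l}=O(\xi)$. ∎
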